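# Continuous-Time Analysis of OGM-G via Approximate Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Suh, Roh, and Ryu that the ODE model of OGM-G satisfies $\|\nabla f(X(T))\|^2\le 4\big(f(X_0)-f(X(T))\big)/T^2$ for differentiable convex $f$. A single inequality shows that the rescaled velocity $\dot X(t)/(t-T)$ is small and is an approximate subgradient, with an error that vanishes as $t\to T$. No preliminary analysis of the singularity at $T$ is needed, and the regularity lemma behind the original proof becomes a consequence. The argument extends to friction parameters $r<-3$ with the original constant. We also give a short proof of the same authors' $\mathcal O(1/k^2)$ rate for their symplectic discretization.

## 1. Introduction

OGM-G (Kim & Fessler, 2021) makes the gradient of a convex function small at an accelerated rate, but its usual analyses compare the trajectory with its own endpoint. In continuous time this is costly, because the friction blows up exactly at that endpoint. To prove their main rate, Suh, Roh, and Ryu (2022) first determine the behavior of the solution at the terminal time to second order. They then use it to evaluate the limit of an energy whose three terms are all of the form $0/0$.

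In this work, we show that both steps can be removed. We treat the rescaled velocity as a candidate subgradient and track how far it is from satisfying the convexity inequality at an arbitrary point $y$. One differentiation gives a bound valid for all $y$. Choosing $y$ to be the current position shows that the candidate is small. Leaving $y$ free shows that it tends to the final gradient.

### 1.1 Preliminaries and notation

Let $f\colon\mathbb R^n\to\mathbb R$ be convex and differentiable, with $f_\star=\inf f>-\infty$. The *convexity inequality* is
$$
f(x)+\langle\nabla f(x),y-x\rangle\le f(y)\qquad\forall\,x,y\in\mathbb R^n. \tag{1}
$$
A vector $g$ is a *subgradient* at $x$ if $f(x)+\langle g,y-x\rangle\le f(y)$ for all $y$. In that case $x$ minimizes $f-\langle g,\cdot\rangle$, so $g=\nabla f(x)$.

Only Section 4 assumes that $f$ has a minimizer or is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. For $L$-smooth convex $f$ and all $x,y$, we have (Nesterov, 2018, Theorem 2.1.5)
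$$
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|x-y\|^2. \tag{2}
$$

**OGM-G ODE.** For $T>0$ and $r\le-3$, consider
$$
0=\ddot X+\frac r{t-T}\dot X+2\nabla f(X),\qquad X(0)=X_0,\quad \dot X(0)=0. \tag{3}
$$
The case $r=-3$ models OGM-G. A solution is a $C^1$ curve on $[0,T)$ that is twice differentiable and satisfies the equation on $(0,T)$. Nothing is assumed about it at $T$. We write $\tau=T-t$, so $\dot\tau=-1$.

### 1.2 Prior work

Kim & Fessler (2021) found OGM-G by computer-assisted performance estimation. Lee et al. (2021) and Diakonikolas & Wang (2021) analyzed it with potential functions containing the final iterate. Yoon et al. (2026) treat it within a systematic study of Lyapunov-style proofs.

Suh et al. (2022) introduced (3) and proved its rate through a conservation law centered at $X(T)$. Two general frameworks later recovered the rate of the OGM-G ODE. Kim et al. (2023) use H-duality, which transfers a function-value analysis to the ODE with time-reversed friction; Shu & Wang (2026) develop this duality further in discrete time. Kim & Yang (2023) reduce convergence rates to positive semidefiniteness of integral operators. Their framework bounds weighted integrals of gradients, such as the velocity, and Florea (2024) bounds averaged gradients at intermediate iterations of discrete methods. We therefore do not claim the idea of an intermediate-time bound such as (7) below.

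Approximate subgradients go back to Brøndsted & Rockafellar (1965). Averaging tangent planes into a global lower bound underlies estimate sequences (Nesterov, 2018), the conjugate-based proofs of Peña (2017), and the duality gap technique of Diakonikolas & Orecchia (2019). Our argument uses the same classical idea.

### 1.3 Contribution

Our main contribution is a proof of the OGM-G rate of Suh et al. (2022, Theorem 4.2) that uses only the chain rule, inequality (1), and a convergent subsequence. It needs no terminal regularity lemma, L'Hôpital's rule, duality theorem, or kernel computation. The step that is new, to our knowledge, is to let the Lyapunov inequality itself identify the terminal gradient.

Section 2 contains the whole proof. Sections 3 and 4 prove the other two theorems of that paper, its Theorems 4.3 and 5.1, under their original assumptions.

## 2. Gradient norm rate from approximate subgradients

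Let $r=-3$ and put $G=-\dot X/\tau$. Since $\ddot X=G-\tau\dot G$, equation (3) becomes
$$
\dot G=\frac2\tau\big(\nabla f(X)-G\big),\qquad G(0)=0. \tag{4}
$$
Thus $G$ is pulled toward the current gradient. For a fixed $y\in\mathbb R^n$, define
$$
\varepsilon_y(t)=f(X)+\langle G,y-X\rangle-f(y).
$$
This is the amount by which (1) fails when $G$ replaces $\nabla f(X)$.

**Theorem 2.1.** *Every solution of (3) with $r=-3$ extends continuously to $t=T$, and*
$$
\|\nabla f(X(T))\|^2\le\frac{4\big(f(X_0)-f(X(T))\big)}{T^2}\le\frac{4\big(f(X_0)-f_\star\big)}{T^2}.
$$

*Proof.* Inequality (1) says that $\langle\nabla f(X)-G,y-X\rangle\le-\varepsilon_y$. Hence, by (4),
$$
\dot\varepsilon_y=\langle\nabla f(X)-G,\dot X\rangle+\langle\dot G,y-X\rangle\le\frac\tau2\langle\dot G,\dot X\rangle-\frac2\tau\varepsilon_y. \tag{5}
$$
Substituting $\dot X=-\tau G$ and dividing by $\tau^2$ gives $\frac d{dt}\big(\varepsilon_y/\tau^2+\frac14\|G\|^2\big)\le0$. Therefore
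$$
\frac{\varepsilon_y(t)}{(T-t)^2}+\frac14\|G(t)\|^2\le\frac{f(X_0)-f(y)}{T^2}\qquad\forall\,t\in[0,T),\ y\in\mathbb R^n. \tag{6}
$$

Since (6) holds for every pair $(t,y)$, we may take $y=X(t)$. Then $\varepsilon_y(t)=0$, so
$$
\|G(t)\|^2\le\frac{4\big(f(X_0)-f(X(t))\big)}{T^2}. \tag{7}
$$
As $f\ge f_\star$, both $G$ and $\dot X=-\tau G$ are bounded. Thus $X(T)=\lim_{t\to T^-}X(t)$ exists, and $G(t_j)\to g$ for some vector $g$ and some sequence $t_j\to T^-$.

Now fix any $y$, multiply (6) by $(T-t)^2$, and let $t=t_j\to T^-$. We get
$$
f(X(T))+\langle g,y-X(T)\rangle-f(y)\le0.
$$
So $g$ is a subgradient at $X(T)$, that is, $g=\nabla f(X(T))$. Letting $t=t_j\to T^-$ in (7) completes the proof. ∎

The remaining paragraphs of this section are not needed for the theorem.

**Connection with conservation laws.** Expanding the square in the energy of Suh et al. (2022, Section 4) with center $y$ gives $2\varepsilon_y/\tau^2+\frac12\|G\|^2$. The monotone quantity in (6) is therefore theirs, written so that its monotonicity takes one line to check.

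The substantive difference is how it is used. They choose the single center $y=X(T)$, so the gradient has to be extracted from a singular limit. Their Appendix D.3 prepares this in five steps: a velocity bound from a second conservation law, and then the limits of $X$, $\dot X$, $\dot X/(t-T)$, and $\ddot X$. Two further applications of L'Hôpital's rule evaluate the energy at $T$. When all centers are kept, the limit of the energy never has to be computed.

**Terminal regularity as a consequence.** The proof shows that every cluster point of the bounded curve $G$ as $t\to T^-$ equals $\nabla f(X(T))$. Hence
$$
\frac{\dot X}{t-T}=G\to\nabla f(X(T)),\qquad \dot X\to0,\qquad \ddot X=3G-2\nabla f(X)\to\nabla f(X(T)).
$$
The last limit uses that the gradient of a differentiable convex function on $\mathbb R^n$ is continuous (Rockafellar, 1970, Corollary 25.5.1). This recovers Lemma 4.1 of Suh et al. (2022).

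**Nondifferentiable functions.** Let $f\colon\mathbb R^n\to\mathbb R$ be convex and bounded below. Suppose that $\dot X$ is locally absolutely continuous on $[0,T)$, and that (3) with $r=-3$ holds almost everywhere with a subgradient $\xi(t)$ at $X(t)$ in place of the gradient. The function $u\mapsto f(X(u))-\langle\xi(t),X(u)\rangle$ is minimized at $u=t$. So the locally Lipschitz function $f\circ X$ has derivative $\langle\xi,\dot X\rangle$ almost everywhere. Then (5) holds almost everywhere, and the same proof produces a subgradient $g$ at $X(T)$ with $\|g\|^2\le4\big(f(X_0)-f(X(T))\big)/T^2$.

## 3. Extension to $r<-3$

Inequality (5) uses only (1) and (4), and not the relation $\dot X=-\tau G$. For stronger friction, we take (4) as the definition of $G$ and account for its difference from the rescaled velocity.

**Theorem 3.1.** *Every solution of (3) with $r<-3$ extends continuously to $t=T$, and*
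$$
\|\nabla f(X(T))\|^2\le\frac{2(-1-r)\big(f(X_0)-f(X(T))\big)}{T^2}.
$$

*Proof.* Put $\kappa=(-1-r)/2>1$ and
$$
V=-\frac{\dot X}\tau,\qquad G=\tau^2\int_0^t\frac{2\nabla f(X(u))}{(T-u)^3}\,du,\qquad R=\kappa V-G.
$$
Since $\nabla f$ is continuous, $G$ satisfies (4). Equation (3) reads $\dot V=\frac2\tau(\nabla f(X)-\kappa V)=\dot G-\frac2\tau R$. Hence $\dot R=(\kappa-1)\dot G-\frac{2\kappa}\tau R$, and so
$$
\langle\dot R,R\rangle\le(\kappa-1)\langle\dot G,R\rangle.
$$
Define $\varepsilon_y$ using this $G$. Substituting $\dot X=-\tau(G+R)/\kappa$ into (5) gives
$$
\frac d{dt}\frac{\varepsilon_y}{\tau^2}\le-\frac{\langle\dot G,G+R\rangle}{2\kappa}\le-\frac{\langle\dot G,G\rangle}{2\kappa}-\frac{\langle\dot R,R\rangle}{2\kappa(\kappa-1)}.
$$
As $G(0)=R(0)=0$, we obtain
$$
\frac{\varepsilon_y(t)}{(T-t)^2}+\frac{\|G(t)\|^2}{4\kappa}+\frac{\|R(t)\|^2}{4\kappa(\kappa-1)}\le\frac{f(X_0)-f(y)}{T^2}\qquad\forall\,t\in[0,T),\ y\in\mathbb R^n. \tag{8}
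$$

Taking $y=X(t)$ gives $\|G(t)\|^2\le4\kappa\big(f(X_0)-f(X(t))\big)/T^2$ and shows that $G$, $R$, and hence $\dot X$ are bounded. Thus $X(T)$ exists, and $G(t_j)\to g$ along some sequence $t_j\to T^-$. Multiplying (8) by $(T-t)^2$ and passing to the limit with $y$ fixed shows, as before, that $g=\nabla f(X(T))$. Since $4\kappa=2(-1-r)$, the bound on $G$ gives the claim. ∎

## 4. Short analysis of the semi-second-order symplectic Euler method

Suh et al. (2022, Section 5) discretize $0=\ddot X+\frac3t\dot X+\nabla f(X)$ and arrive at the method
$$
\begin{aligned}
x_k^+&=x_k-\frac s2\nabla f(x_k),\\
z_{k+1}&=z_k-\frac{sk}2\nabla f(x_k),\\
x_{k+1}&=\frac{k^2}{(k+1)^2}\,x_k^++\frac{2k+1}{(k+1)^2}\,z_{k+1}
\end{aligned} \tag{9}
$$
for $k\ge0$, with $x_0=z_0=X_0$. The following statement implies their Theorem 5.1.

**Theorem 4.1.** *Let $f$ be convex and $L$-smooth with a minimizer $X_\star$, and let $0<s\le2/L$. For $k\ge1$, the iterates of (9) satisfy*
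$$
f(x_k^+)-f_\star\le\Big(1-\frac1{2k}\Big)\frac{2\|X_0-X_\star\|^2}{sk^2}.
$$

*Proof.* Translate so that $X_\star=0$, and replace $f$ by $\frac s2(f-f_\star)$. We may then assume that $s=2$, $f_\star=0$, and $f$ is $1$-smooth. Write $x^+=x-\nabla f(x)$ and $\delta(x)=f(x)-\frac12\|\nabla f(x)\|^2$. The upper and lower bounds in (2), with $L=1$, give respectively
$$
f(x^+)\le\delta(x),\qquad \delta(x)-\delta(y)\le\langle\nabla f(x),x^+-y^+\rangle. \tag{10}
$$

Put $g_k=\nabla f(x_k)$, $e_k=k^2\delta(x_k)\ge0$, and $b_k=1-\frac1{2k}$. Apply the second inequality of (10) with $x=x_k$, once for $y=x_{k-1}$ with weight $(k-1)^2$ and once for $y=0$ with weight $2k-1$. Adding the two and using (9), we get
$$
\begin{aligned}
e_k-e_{k-1}&\le\big\langle g_k,\;k^2x_k^+-(k-1)^2x_{k-1}^+\big\rangle\\
&=(2k-1)\langle g_k,z_k\rangle-k^2\|g_k\|^2\\
&\le b_k\big(2k\langle g_k,z_k\rangle-k^2\|g_k\|^2\big)=b_k\big(\|z_k\|^2-\|z_{k+1}\|^2\big).
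\end{aligned}
$$
Since $e_0=0$, $e_j\ge0$, and $b_j$ is positive and increasing for $j\ge1$,
$$
\frac{e_k}{b_k}\le\sum_{j=1}^k\frac{e_j-e_{j-1}}{b_j}\le\|z_1\|^2=\|X_0\|^2.
$$
Finally, $k^2f(x_k^+)\le e_k$ by (10). ∎

**Comparison with the original proof.** This proof uses the same two instances of (2) per iteration as Appendix E of Suh et al. (2022), whose Lyapunov function follows Park et al. (2023). The saving here is in the algebra. It comes from the known reformulation (10), which has the shape of a plain convexity inequality; see, for example, Shu & Wang (2026, Lemma 3). The factor $1-\frac1{2k}$ is slightly smaller than the factor $1-\frac1{2k+2}$ obtained in that appendix.

## 5. Conclusion

The rate of the OGM-G ODE follows from the single inequality (6). At $y=X(t)$, it bounds the rescaled velocity. For arbitrary $y$, it forces that velocity to become a subgradient at the terminal time. The second step uses only that the weight on $\varepsilon_y$ diverges, so it may also replace terminal regularity arguments for other ODEs whose friction is singular at a prescribed final time.
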